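# Two Heads Suffice: Adversarial Optimal Transport Solvers Learn at the Optimal Rate under Realizability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-dual adversarial solvers learn an optimal transport (OT) map by training a map network against a potential network. Their known generalization bound needs strongly convex potentials and a map class rich enough to conjugate every potential. We prove that neither is needed if the map has two heads and uses, at each input, the one with the higher score. It then suffices that the two classes approximate the optimal map and the optimal potential. For sources comparable to a log-concave density, every solution of the empirical problem has $L^1$ error $\widetilde O(\sqrt{d/n})$ beyond the approximation terms. Here $n$ is the sample size, $d$ is the pseudo-dimension, and the constants are polynomial in the ambient dimension. The target is any compactly supported distribution, the OT map may be discontinuous, and the cost need not be quadratic. The rate is optimal up to logarithms. With one head, the solver can be inconsistent.

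## 1 Introduction

Many neural OT methods solve a minimax problem between a potential $\varphi$ and a map $T$ [2, 3, 4]. Tarasov, Mokrov, Gazdieva, Burnaev and Korotin [1] gave the first generalization bound for these solvers. Their bound has two demanding hypotheses.

The first is that all potentials, including the optimal one, are strongly convex. This excludes the unconstrained networks common in practice, and every discontinuous OT map. The second is that the *inner approximation error* is small: the map class must nearly maximize the objective for every potential in the class. Their analysis gives no bound on the size of such a class. For non-convex potentials, the condition asks one network to optimize another globally at each input.

Supervised learning needs only *realizability*, meaning that the class approximates the truth. We show that a two-headed adversarial solver needs no more.

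**Contributions.** *First*, we bound the error of a two-headed map by optimality gaps measured inside the restricted classes (Theorem 4.1). This gives a generalization bound without convexity or inner approximation error (Theorem 4.2). *Second*, we show that the restricted objective controls the variance of the potential (Theorem 4.5). This yields our main result, a fast-rate oracle inequality (Theorem 4.6), and polynomial sample complexity for ReLU networks (Corollary 4.8). *Third*, we show that the rate is optimal and that one head does not suffice (§5).

**Notations.** The set $\mathcal X\subset\mathbb R^D$ is a convex body of diameter at most 1, and $\mathcal Y\subset\mathbb R^D$ is compact. The source $p$ is a density on $\mathcal X$, extended by zero. The target $q$ is any distribution on $\mathcal Y$. We put $\omega_p(t)=\sup_{\|h\|\le t}\|p(\cdot+h)-p\|_{L^1}$, which tends to zero with $t$. We write $|K|$ for volume, $u_\pm=\max(\pm u,0)$, and $C,c$ for positive absolute constants. Estimators and empirical suprema are assumed measurable.

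## 2 Background and object of study

**OT problem.** We maximize $\mathbb E_p\,b(x,T(x))$ subject to $T_\#p=q$, where $-b$ is the cost. The function $b$ is continuous and differentiable in $x$. For some $B\ge1$ it satisfies

$$|b|\le B,\qquad \|\nabla_xb\|\le B,\qquad \|\nabla_xb(x,y)-\nabla_xb(x',y)\|\le B\|x-x'\|,$$

together with the twist condition

$$\|\nabla_xb(x,y)-\nabla_xb(x,y')\|\ge\|y-y'\|.\tag{1}$$

Quadratic OT corresponds to $b=\langle x,y\rangle$. After rescaling, every cost that is a strongly convex $C^2$ function of $x-y$ is also covered.

**Semi-dual problem.** Define the *score* $s_\varphi(x,y)=b(x,y)-\varphi(y)$ and

$$\mathcal L(\varphi,T)=\mathbb E_p\,s_\varphi(x,T(x))+\mathbb E_q\varphi,\qquad \mathcal L(\varphi)=\sup_T\mathcal L(\varphi,T),\qquad \mathcal L^*=\min_\varphi\mathcal L(\varphi).$$

There is a minimizer of the form $\varphi^*(y)=\max_{x\in\mathcal X}[b(x,y)-u(x)]$, with $u(x)=\max_ys_{\varphi^*}(x,y)$. We normalize it so that $|\varphi^*|\le B$. Fix a Borel selection $T^*(x)\in\arg\max_ys_{\varphi^*}(x,y)$. It is the $p$-a.e. unique OT map [5, Thms. 5.10, 10.28]. Since $T^*_\#p=q$,

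$$\mathcal L(\varphi,T^*)=\mathcal L^*\quad\text{for every }\varphi.\tag{2}$$

**Two-headed maps.** Let $\mathcal F$ be any class of continuous potentials bounded by $B$. Let $\mathcal T$ be any class of Borel maps $\mathbb R^D\to\mathcal Y$ closed under $T\mapsto T(\cdot+h)$. Networks with free biases have this property. Define

$$[T_1,T_2]_\psi(x)=\begin{cases}T_1(x)&\text{if }s_\psi(x,T_1(x))\ge s_\psi(x,T_2(x)),\\ T_2(x)&\text{otherwise,}\end{cases}$$

and let $\mathcal T_2=\{[T_1,T_2]_\psi:T_1,T_2\in\mathcal T,\ \psi\in\mathcal F\}$. This class contains $\mathcal T$.

**Object of study.** We observe independent samples $x_1,\dots,x_N\sim p$ and $y_1,\dots,y_M\sim q$, and put $n=\min(N,M)\ge3$. Let $\widehat{\mathcal L}$ be the empirical version of $\mathcal L$. We study the solver of [1] with the map class $\mathcal T_2$:

$$\inf_{\varphi\in\mathcal F}\sup_{T\in\mathcal T_2}\widehat{\mathcal L}(\varphi,T)=\inf_{\varphi\in\mathcal F}\sup_{T_1,T_2\in\mathcal T}\ \frac1N\sum_{i}\max_{k=1,2}s_\varphi(x_i,T_k(x_i))+\frac1M\sum_j\varphi(y_j).\tag{3}$$

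A pair $(\widehat\varphi,\widehat T)\in\mathcal F\times\mathcal T_2$ is an *$\eta$-solution* if $\widehat\varphi$ attains the outer infimum within $\eta$, and $\widehat T$ attains the inner supremum for $\widehat\varphi$ within $\eta$. It need not be a saddle point. Our bounds hold for every $\eta$-solution.

## 3 Related Works

**Minimax semi-dual OT.** The closest work is [1], whose framework and Rademacher argument we use. The earlier bounds in [3, 4, 6] involve duality gaps taken over all measurable maps, under convexity hypotheses. Selitskiy and Millard [7] emphasize identity (2). They bound the map error without optimality of the potential, but need a regular OT map and control of the Kantorovich–Rubinstein distance between $T_\#p$ and $q$.

**Non-minimax estimators.** Hütter and Rigollet [8] and Divol, Niles-Weed and Pooladian [9] prove fast rates with exact conjugation, for smooth potentials and a strongly convex truth. Ding, Li and Xue [10] relax strong convexity but keep smoothness. The rate $n^{-1/2}$ is known for finitely supported targets [11]. We know of no earlier fast-rate oracle inequality for general classes without regularity of the map, even with exact conjugation.

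**Stability without regularity.** Recent works bound map errors by exact optimality gaps [12, 13, 14, 15]. Of these, [15] uses finite differences and translations, as we do. Variance inequalities for exactly conjugate potentials were proved by Delalande and Mérigot [16], and gluing them over convex pieces appears in [17]. These results do not apply to (3), whose objective does not see the maps outside $\mathcal T_2$.

**Other ideas.** Training on the best of several outputs is known as multiple choice learning [18]. Amos [19] improves a learned conjugate by further optimization. The contrast between realizability and a closure condition on the whole class is familiar from batch reinforcement learning [20].

## 4 Theoretical Results

We first decompose the error (§4.1), then control its statistical part (§4.2), and finally state the main bound (§4.3). All proofs are in Appendix A.

### 4.1 Error decomposition

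**Approximation error.** Let $\delta(y,y')=\sup_{x\in\mathcal X,\varphi\in\mathcal F}|s_\varphi(x,y)-s_\varphi(x,y')|$, and define

$$\mathcal E_{Pot}=\inf_{\varphi\in\mathcal F}\mathcal L(\varphi)-\mathcal L^*,\qquad \mathcal E_{Map}=\inf_{T\in\mathcal T}\mathbb E_p\,\delta(T(x),T^*(x)),\qquad \mathcal E^A=\mathcal E_{Pot}+\mathcal E_{Map}.$$

We have $\mathcal E_{Pot}\le2\inf_{\mathcal F}\|\varphi-\varphi^*\|_\infty$. If the scores are $\ell$-Lipschitz in $y$, then $\mathcal E_{Map}\le\ell\inf_{\mathcal T}\|T-T^*\|_{L^1(p)}$. If $\varphi^*\in\mathcal F$ and $T^*\in\mathcal T$, then $\mathcal E^A=0$, whatever else the classes contain.

**Restricted gaps.** Put $V(\varphi)=\sup_{T\in\mathcal T_2}\mathcal L(\varphi,T)$. The inner and outer gaps of a pair $(\varphi,T)$ are

$$\mathcal E_1=V(\varphi)-\mathcal L(\varphi,T),\qquad \mathcal E_2=V(\varphi)-\inf_{\mathcal F}V.$$

**Theorem 4.1 (Error decomposition).** *For every source density $p$, every $(\varphi,T)\in\mathcal F\times\mathcal T_2$ and every $t>0$,*

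$$\|T-T^*\|_{L^1(p)}\le21\sqrt D\left(\frac{\mathcal E_1+\mathcal E_2+\mathcal E^A}{t}+B\big(t+\omega_p(t)\big)\right).$$

The mechanism is as follows. By (2), $T^*$ is nearly a best response to any near-minimizer of $V$. The danger is that a distant map ties with it. With two heads, a tie on average forces a near-tie at most inputs, since otherwise choosing between the two maps would raise the objective. By (1), a small translation breaks such a tie at first order, while translating $T^*$ costs only a higher-order term. The better of the two translated maps would then exceed $V$.

### 4.2 Bounds on the Estimation Error

Let $\mathcal H=\{x\mapsto s_\varphi(x,T(x)):\varphi\in\mathcal F,\ T\in\mathcal T_2\}$, and let $\mathcal R$ denote Rademacher complexity.

**Theorem 4.2 (Rademacher bound).** *If $\omega_p(t)\le Wt$ for all $t$, then every $\eta$-solution satisfies*

$$\mathbb E\|\widehat T-T^*\|_{L^1(p)}^2\le CDB(1+W)\big(\mathcal E^A+\eta+\mathcal R_{p,N}(\mathcal H)+\mathcal R_{q,M}(\mathcal F)\big).$$

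This covers every source density of bounded variation. To obtain the optimal rate, we require the source to be well connected.

**Definition 4.3.** Let $\kappa,\gamma\ge1$. The source is *$(r,\kappa,\gamma)$-regular* if there is a countable mixture $\rho=\sum_jm_j\,\mathrm{Unif}(K_j)$ such that:

- each $K_j\subset\mathcal X$ is a convex body containing a ball of radius $r$;
- $\kappa^{-1}\rho\le p\le\kappa\rho$;
- $\operatorname{Var}_\rho f\le\gamma\sum_jm_j\operatorname{Var}_{K_j}f$ for all bounded Borel $f$.

A density bounded above and below on $\mathcal X$ is regular, with one piece and $\gamma=1$. Changing a density by a bounded factor affects only $\kappa$.

**Proposition 4.4 (Log-concave sources).** *If $p$ is log-concave and $\{p\ge e^{-1}\sup p\}$ contains a ball of radius $r$, then $p$ is $(r,e,CD^4)$-regular.*

The next inequality is the source of the fast rate.

**Theorem 4.5 (Variance inequality).** *Let $p$ be $(r,\kappa,\gamma)$-regular and put $\Lambda_0=C\kappa^2\gamma B(D/r)^2\log(Dn/r)$. Every $\varphi\in\mathcal F$ satisfies*

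$$\operatorname{Var}_q(\varphi-\varphi^*)\le\Lambda_0\big(V(\varphi)-\mathcal L^*+2\mathcal E_{Map}+B/n\big).$$

### 4.3 Bound on the Generalization Error

**Theorem 4.6 (Main theorem).** *Let $p$ be $(r,\kappa,\gamma)$-regular, and let $\mathcal F$ and $\mathcal H$ have pseudo-dimension at most $d$, where $d\ge1$. Put $\Lambda=C\kappa^5\gamma B^2D^4r^{-3}\log(2D/r)$. For every target $q$, every $\eta$-solution satisfies*

$$\mathbb E\|\widehat T-T^*\|^2_{L^1(p)}\le\Lambda\left(\mathcal E^A+\eta+\frac{d\log^2n}{n}\right).\tag{4}$$

*The same bound holds for $\mathbb E\,|\widehat{\mathcal L}(\widehat\varphi,\widehat T)-\widehat{\mathcal L}(\varphi^*,T^*)|$.*

No relation between the capacities of $\mathcal F$ and $\mathcal T$ is required. The last assertion says that the training loss tracks $\widehat{\mathcal L}(\varphi^*,T^*)$, a sum of two sample means whose expectation is the OT value.

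Since $\operatorname{diam}\mathcal Y\le2B$, the squared $L^2$ error is at most $2B$ times the $L^1$ error. Thus, for regular sources and up to a logarithm, the rate $n^{-1/2}$ of [1] survives the removal of both hypotheses. If $\varphi^*$ is strongly convex on a convex $\mathcal Y$, as in [1], then $T^*$ is Lipschitz, and the rate improves to $1/n$ away from the boundary.

**Corollary 4.7 (Lipschitz maps).** *In Theorem 4.6, let $b=\langle x,y\rangle$ and $\rho=\mathrm{Unif}(\mathcal X)$, and let $T^*$ be $\ell$-Lipschitz. For $0<\tau\le1$, let $\mathcal X_\tau$ consist of the points of $\mathcal X$ at distance at least $\tau$ from its boundary. Then $\mathbb E\int_{\mathcal X_\tau}\|\widehat T-T^*\|^2p$ is at most $C(\ell+B/\tau)\log n$ times the right side of (4).*

For networks, let $\mathcal X,\mathcal Y$ be boxes and $b=\langle x,y\rangle$. A *ReLU class* consists of all networks of a fixed architecture, with arbitrary real parameters and output clipped to $\mathcal Y$ or $[-B,B]$.

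**Corollary 4.8 (ReLU networks).** *Let $p$ be regular.*

1. *For ReLU classes with at most $S\ge D$ parameters and depth at most $L$, (4) holds with $d=CSL(L+\log S)$.*
2. *Suppose that $p>0$ on $\mathcal X$ and that $T^*$ belongs to such a class $\mathcal T$. For each $\varepsilon\in(0,1)$ there is a ReLU class $\mathcal F$ of size $\mathrm{poly}(S,\Lambda,1/\varepsilon)$, independent of $T^*$, with the following property. With $\mathrm{poly}(S,\Lambda,1/\varepsilon)$ unpaired samples, every $\varepsilon^2/(3\Lambda)$-solution has $\mathbb E\|\widehat T-T^*\|_{L^1(p)}\le\varepsilon$.*

Part 2 assumes realizability of the map only, as supervised learning does.

## 5 Illustrations

Two examples show that the results cannot be improved in the obvious directions. Both use quadratic OT.

**Proposition 5.1 (The rate is optimal).** *Let $2\le k\le\min(2^D,M)$, let $\mathcal X$ lie in the unit ball, and fix any source $p$. There are a set $\mathcal Y$ and classes with $d\le Ck\log k$ such that $\mathcal E^A=0$ for all $q$ on $\mathcal Y$, and every estimator satisfies*

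$$\sup_q\mathbb E\|\widehat T-T^*\|_{L^1(p)}\ge c\sqrt{k/M},\qquad \sup_q\mathbb E\|\widehat T-T^*\|^2_{L^2(p)}\ge c\sqrt{k/M}.$$

**Proposition 5.2 (One head is not enough).** *For every $\ell\ge1$ there are distributions on the line, with $\omega_p(t)\le8t$ and $T^*(x)=x$, and a two-element class $\mathcal F$ containing an optimal potential, such that the following holds. Let $\mathcal T$ be any class of $\ell$-Lipschitz maps containing $T^*$ and the constants. As $N=M\to\infty$, with probability bounded away from zero, every solution of $\min_{\mathcal F}\max_{\mathcal T}\widehat{\mathcal L}$ has $|\widehat T-T^*|\ge1$ on $\mathcal X$.*

This applies to ReLU networks of any fixed size with bounded weight matrices. For those networks, Theorem 4.2 shows that adding a second head restores consistency.

## 6 Discussion

The inner approximation error cannot simply be deleted from the analysis of the usual solver. A second head removes it, at the price of one more evaluation of each network per sample. Each architecture can then be chosen to fit its own optimal function.

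*Limitations.* As in [1], the guarantees concern near-global solutions. We do not prove that gradient methods find them. The powers of $D$ are not optimized, and the approximation terms enter the $L^1$ error under a square root. The source must have a density.

## A Proofs

Define the advantage of $y$ over $T^*(x)$, and the best gain available from one additional head:

$$a_\varphi(x,y)=s_\varphi(x,y)-s_\varphi(x,T^*(x)),\qquad a_{\varphi,T}(x)=a_\varphi(x,T(x)),\qquad G(\varphi)=\sup_{T\in\mathcal T}\mathbb E_p(a_{\varphi,T})_+.$$

Then $|a_\varphi|\le4B$, and (2) gives $\mathcal L(\varphi,T)-\mathcal L^*=\mathbb E_pa_{\varphi,T}$. For $\varphi\in\mathcal F$ and $T,T_0\in\mathcal T$,

$$a_{\varphi,[T,T_0]_\varphi}=\max(a_{\varphi,T},a_{\varphi,T_0})\ge(a_{\varphi,T})_+-\delta(T_0,T^*).\tag{5}$$

Integrating and optimizing over $T$ and $T_0$ gives

$$0\le G(\varphi)\le V(\varphi)-\mathcal L^*+\mathcal E_{Map}.\tag{6}$$

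For $x$ and $x'=x+h$ in $\mathcal X$, put

$$\Delta(x,x')=-a_\varphi(x,T^*(x'))-a_\varphi(x',T^*(x)).\tag{7}$$

The potential cancels, leaving

$$\Delta(x,x')=[b(x',T^*(x'))-b(x,T^*(x'))]-[b(x',T^*(x))-b(x,T^*(x))].$$

Let $g(x)=\nabla_xb(x,T^*(x))$. Since $a_{\varphi^*}\le0$, we have $\Delta\ge0$. Taylor's formula applied to the two brackets gives

$$0\le\Delta(x,x')\le\langle h,g(x')-g(x)\rangle+B\|h\|^2.\tag{8}$$

### A.1 Proof of Theorems 4.1 and 4.2

Fix $\varphi\in\mathcal F$, and write $a=a_\varphi$ and $G=G(\varphi)$. Let $\rho\le\kappa p$ be a probability density and put $w_h(x)=\min(\rho(x),\rho(x+h))$. Note that $w_h(x-h)=w_{-h}(x)$.

**Lemma A.1.** *For every $h\in\mathbb R^D$, each of*

$$\int a(x,T^*(x+h))_+w_h(x)\,dx\qquad\text{and}\qquad\int a(x+h,T^*(x))_+w_h(x)\,dx$$

*is at most $\kappa(G+\mathcal E_{Map})$. For $T\in\mathcal T_2$, we have $\int a(x+h,T(x))_+w_h(x)\,dx\le2\kappa G$.*

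*Proof.* For $T_0\in\mathcal T$,

$$a(x,T^*(x+h))_+\le a(x,T_0(x+h))_++\delta(T_0(x+h),T^*(x+h)).$$

For the first term use $w_h(x)\le\kappa p(x)$ and $T_0(\cdot+h)\in\mathcal T$. For the second use $w_h(x)\le\kappa p(x+h)$. Optimizing over $T_0$ bounds the first integral. After a change of variables, the second integral is the first with $-h$ in place of $h$.

If $T$ has heads $T_1,T_2$, the last integral is at most $\kappa\sum_k\mathbb E_p\,a(x,T_k(x-h))_+\le2\kappa G$. ∎

**Lemma A.2.** *For $T\in\mathcal T_2$ put $\epsilon=3G+\mathcal E_{Map}+\mathbb E_p(a_{\varphi,T})_-$. For every $t>0$,*

$$\|T-T^*\|_{L^1(\rho)}\le3\sqrt D\,\big[\kappa\epsilon/t+2B(t+\omega_\rho(t))\big].$$

*Proof.* Let $v(x)=\nabla_xb(x,T(x))-g(x)$, so that $\|T-T^*\|\le\|v\|\le2B$. Take $h=t\xi$ with $\|\xi\|=1$, and let $x,x'=x+h\in\mathcal X$. The potential cancels in the following combination:

$$\begin{aligned}a(x',T(x))-a(x',T^*(x))-a(x,T(x))&=[b(x',T(x))-b(x,T(x))]-[b(x',T^*(x))-b(x,T^*(x))]\\&\ge\langle h,v(x)\rangle-Bt^2.\end{aligned}$$

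Substituting (7) and taking positive parts gives

$$t\langle\xi,v(x)\rangle_+\le\big[a(x',T(x))_++a(x,T^*(x'))_++a(x,T(x))_-\big]+\Delta(x,x')+Bt^2.\tag{9}$$

Integrate against $w_h$. By Lemma A.1, the bracket contributes at most $\kappa\epsilon$.

Write $\omega=\omega_\rho(t)$. We have $w_{\pm h}\le\rho$ and $\int(\rho-w_{\pm h})\le\omega/2$. By (8) and a change of variables,

$$\int\Delta(x,x+h)\,w_h\le\int\langle h,g\rangle(w_{-h}-w_h)+Bt^2\le Bt\omega+Bt^2.$$

Replacing $w_h$ by $\rho$ on the left of (9) costs at most $2Bt\cdot\omega/2$. Hence

$$\int\langle\xi,v\rangle_+\,\rho\le\kappa\epsilon/t+2B(t+\omega).$$

Average over $\xi$ uniform on the sphere, using $\mathbb E_\xi\langle\xi,v\rangle_+\ge\|v\|/\sqrt{2\pi D}$. ∎

*Proof of Theorem 4.1.* Since $\inf_{\mathcal F}V\le\mathcal L^*+\mathcal E_{Pot}$, (6) gives $G\le\mathcal E_2+\mathcal E^A$. It also gives $\mathcal L^*\le V(\varphi)+\mathcal E_{Map}$. Each of the two heads of $T$ gains at most $G$, so

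$$\mathbb E_p(a_{\varphi,T})_-=\mathbb E_p(a_{\varphi,T})_++\mathcal L^*-\mathcal L(\varphi,T)\le2G+\mathcal E_1+\mathcal E_{Map}.$$

Thus $\epsilon\le7(\mathcal E_1+\mathcal E_2+\mathcal E^A)$. Apply Lemma A.2 with $\rho=p$ and $\kappa=1$. ∎

*Proof of Theorem 4.2.* Let $U_\pm=\sup_{\mathcal F\times\mathcal T_2}\pm(\widehat{\mathcal L}-\mathcal L)$. For an $\eta$-solution, each of $\mathcal E_1,\mathcal E_2$ is at most $\eta+U_++U_-$. Symmetrization gives $\mathbb EU_\pm\le2\mathcal R_{p,N}(\mathcal H)+2\mathcal R_{q,M}(\mathcal F)$. Optimize over $t$ in Theorem 4.1, square, and take expectations. ∎

### A.2 Proof of Proposition 4.4

Take $p$ upper semicontinuous and let $K(t)=\{p\ge e^{-t}\max p\}$. For $j\ge0$ put

$$t_j=1+j/D,\qquad K_j=K(t_j),\qquad m_j\propto e^{-j/D}|K_j|.$$

If $j$ is the first index with $x\in K_j$, then $\rho(x)$ is proportional to $e^{-j/D}$, while $p(x)/\max p\in[e^{-1-j/D},e^{-j/D}]$. So we may take $\kappa=e$.

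By the Brunn–Minkowski inequality, $|K(t)|^{1/D}$ is concave on $[0,\infty)$. Hence $(m_j)$ is log-concave and

$$|K_{j+1}|/|K_j|\le(t_{j+1}/t_j)^D\le e^{1/t_j}\le e.$$

Put $J=2D^2$. For $j\ge J$ we get $m_{j+1}/m_j\le e^{-1/(2D)}\le e^{-1/J}$. So $(m_j)$ has a mode $j_*\le J$. For every $i$ between $j_*$ and $j$, unimodality and this decay give $m_j\le e^{1-|j-i|/J}m_i$.

Let $\mu_j$ and $\sigma_j^2$ be the mean and variance of $f$ on $K_j$. The volume ratio and Jensen's inequality give $|\mu_{i-1}-\mu_i|\le\sqrt e\,\sigma_i$. Telescoping,

$$\sqrt{m_j}\,|\mu_j-\mu_{j_*}|\le e\sum_ie^{-|j-i|/(2J)}\sqrt{m_i}\,\sigma_i.$$

Young's convolution inequality now yields

$$\operatorname{Var}_\rho f\le\sum_jm_j\big[\sigma_j^2+(\mu_j-\mu_{j_*})^2\big]\le CJ^2\sum_jm_j\sigma_j^2.\qquad∎$$

### A.3 Proof of Theorem 4.5

We prove the inequality on line segments and then average. We need two facts about a convex body $K$ of diameter at most 1 that contains a ball of radius $r$ centered at $z$.

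First, if $\|h\|\le r$, then $K\cap(K-h)$ contains $z+(1-\|h\|/r)(K-z)$. Therefore, for all $h$,

$$|K\setminus(K-h)|\le D\|h\|\,|K|/r.\tag{10}$$

Second, the hit-and-run chain on $K$ picks a uniformly random direction and resamples its position uniformly on the resulting chord. Its conductance is at least $cr/D$ [21, Thm. 4.2]. By Cheeger's inequality for reversible chains [22], its spectral gap is at least $c(r/D)^2$. Its Dirichlet form is the expected variance on the chord. Thus

$$\operatorname{Var}_Kf\le\frac{C(D/r)^2}{|K|}\ \mathbb E_\xi\int_{\xi^\perp}\int_{I(z,\xi)}(f-f_{I(z,\xi)})^2\,dz,\tag{11}$$

where $I(z,\xi)=K\cap(z+\mathbb R\xi)$ and $f_I$ is the mean of $f$ on $I$.

**Lemma A.3.** *Let $I$ be an interval with $|I|\le1$, and let $f:I\to[-2B,2B]$ be Borel. Suppose that a measurable $\Gamma\ge0$ satisfies*

$$\int_{I\cap(I-t)}|f(s+t)-f(s)|\,ds\le\Gamma(t)+3Bt^2\qquad(0<t\le1).$$

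*For $\theta\in(0,1]$, put $\Gamma_\theta=\int_0^1\Gamma(t)(t+\theta)^{-1}dt$. Then*

$$\int_I(f-f_I)^2\le CB\big(\Gamma_\theta+B\min(|I|,\theta)\big).$$

*Proof.* If $|I|\le\theta$, the left side is at most $4B^2|I|$. Otherwise put $\tau_0=\theta+\sqrt{\Gamma_\theta/B}$ and $\tau=\min(|I|,\tau_0)\ge\theta$. Then

$$Q:=\iint_{|s-s'|\le\tau}|f(s)-f(s')|\le4\tau\Gamma_\theta+2B\tau^3\le6B\tau\tau_0^2.$$

It suffices to bound the left side of the claim by $CB^2\tau_0^2$. If $\tau=|I|$, it is at most $4BQ/(2|I|)\le12B^2\tau_0^2$.

Otherwise $\tau=\tau_0<|I|$. Cut $I$ into equal cells of length $\sigma\in[\tau/4,\tau/2]$, and let $\bar f$ replace $f$ by its mean on each cell. Points in the same or adjacent cells are within distance $\tau$. Hence

$$\int_I|f-\bar f|\le Q/\sigma\le24B\tau^2,\qquad \max\bar f-\min\bar f\le Q/\sigma^2\le96B\tau.$$

The second bound comes from summing the differences of adjacent cell means. Since $|f-\bar f|\le4B$ and $|I|\le1$, we get $\int_I(f-\min\bar f)^2\le CB^2\tau^2$. Replacing $\min\bar f$ by $f_I$ can only decrease this integral. ∎

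*Proof of Theorem 4.5.* Put $f=(\varphi-\varphi^*)\circ T^*$, so that $\operatorname{Var}_q(\varphi-\varphi^*)=\operatorname{Var}_pf$ and $|f|\le2B$. By definition,

$$f(x)-f(x')=a_\varphi(x,T^*(x'))-a_{\varphi^*}(x,T^*(x')).$$

Since $a_{\varphi^*}\le0$, (7) gives $-a_{\varphi^*}(x,T^*(x'))\le\Delta(x,x')$. Using both orders of $x,x'$,

$$|f(x)-f(x')|\le A(x,x')+\Delta(x,x'),\qquad A(x,x'):=a_\varphi(x,T^*(x'))_++a_\varphi(x',T^*(x))_+.$$

Parametrize a chord $I$ by $x_s=z+s\xi$. The function $k(s)=\langle\xi,g(x_s)\rangle+Bs$ has oscillation at most $3B$ on $I$. By (8),

$$\int_{I\cap(I-t)}\Delta(x_s,x_{s+t})\,ds\le t\int_{I\cap(I-t)}[k(s+t)-k(s)]\,ds\le3Bt^2.$$

Indeed, for $t<|I|$ the last integral is the difference of the integrals of $k$ over the two end segments of length $t$. So Lemma A.3 applies with $\Gamma(t)=\int_{I\cap(I-t)}A(x_s,x_{s+t})\,ds$.

Integrate its conclusion over the chords of $K_j$ parallel to $\xi$. By (10),

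$$\int_{\xi^\perp}\min(|I|,\theta)\,dz=|K_j\setminus(K_j-\theta\xi)|\le D\theta|K_j|/r.$$

Moreover, $\sum_jm_j|K_j|^{-1}\mathbf 1_{K_j\cap(K_j-h)}\le w_h$. Therefore (11) gives

$$\sum_jm_j\operatorname{Var}_{K_j}f\le CB\frac{D^2}{r^2}\left[\mathbb E_\xi\int_0^1\frac{dt}{t+\theta}\int A(x,x+t\xi)\,w_{t\xi}(x)\,dx+\frac{BD\theta}r\right].$$

By Lemma A.1, the inner integral is at most $2\kappa(G(\varphi)+\mathcal E_{Map})$. Choose $\theta=r/(Dn)$ and use $\operatorname{Var}_pf\le\kappa\gamma\sum_jm_j\operatorname{Var}_{K_j}f$. This gives

$$\operatorname{Var}_q(\varphi-\varphi^*)\le\Lambda_0\big(G(\varphi)+\mathcal E_{Map}+B/n\big).\tag{12}$$

Inequality (6) completes the proof. ∎

### A.4 Proof of Theorem 4.6

We use the standard uniform Bernstein inequality. Let $\mathcal U$ be a class bounded by $B'$ whose $L^2(\mu)$ covering numbers at scale $sB'$ are at most $(C/s)^{Cd}$, for all $\mu$ and $s\le1$. For an i.i.d. sample of size at least $n$, there is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le Cd\log n/n$ such that

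$$|\widehat{\mathbb E}u-\mathbb Eu|\le\sqrt{\zeta\operatorname{Var}u}+B'\zeta\qquad\text{for all }u\in\mathcal U.\tag{13}$$

This follows by applying [23, Prop. 2.1] and Talagrand's inequality [24] to the centered class, with a union bound over dyadic standard deviations between $B'/\sqrt n$ and $B'$. The entropy condition holds for bounded classes of pseudo-dimension $d$ [25]. It is preserved by subtracting a fixed function and by taking positive or negative parts.

**Step 1: consequences of near-optimality.** Let $\widehat{\mathbb E}$ denote the average over the $x_i$, and put

$$Z(\varphi)=\frac1M\sum_j\varphi(y_j)-\frac1N\sum_i\varphi(T^*(x_i)).$$

Both sums are over i.i.d. samples from $q$, and

$$\widehat{\mathcal L}(\varphi,T)-\widehat{\mathcal L}(\varphi^*,T^*)=\widehat{\mathbb E}a_{\varphi,T}+Z(\varphi-\varphi^*).\tag{14}$$

Fix $\varphi_0$ and $T_0$ attaining $\mathcal E_{Pot}$ and $\mathcal E_{Map}$ within $1/n$. Put

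$$\alpha=\mathcal E^A+\eta+B/n,\qquad \widehat\alpha=\eta+\widehat{\mathbb E}\Big[\max_ya_{\varphi_0}(x,y)+\delta(T_0(x),T^*(x))\Big].$$

Every term of $\widehat\alpha$ is nonnegative, $\mathbb E\widehat\alpha\le2\alpha$, and $G(\varphi_0)\le\alpha$.

Write $G=G(\widehat\varphi)$ and $\widehat G=\sup_{T\in\mathcal T}\widehat{\mathbb E}(a_{\widehat\varphi,T})_+$. Compare $\widehat\varphi$ with $\varphi_0$ in the outer problem. By (5) and (14),

$$\widehat G\le\widehat\alpha+|Z(\widehat\varphi-\varphi^*)|+|Z(\varphi_0-\varphi^*)|.\tag{15}$$

Comparing $\widehat T$ with $T_0$ in the inner problem gives $\widehat{\mathbb E}a_{\widehat\varphi,\widehat T}\ge-\widehat\alpha$. Since $\widehat T$ has two heads,

$$\widehat{\mathbb E}(a_{\widehat\varphi,\widehat T})_+\le2\widehat G,\qquad \widehat{\mathbb E}(a_{\widehat\varphi,\widehat T})_-\le2\widehat G+\widehat\alpha.\tag{16}$$

**Step 2: concentration.** Apply (13) to the functions $(a_{\varphi,T})_\pm$ with $(\varphi,T)\in\mathcal F\times\mathcal T_2$. Apply it also to $\mathcal F-\varphi^*$ for each of the two samples in $Z$. Let $\zeta$ be the largest of the resulting variables.

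If $0\le u\le4B$, then $\operatorname{Var}u\le4B\,\mathbb Eu$, and (13) gives $\mathbb Eu\le2\widehat{\mathbb E}u+12B\zeta$. Hence

$$G\le2\widehat G+12B\zeta,\qquad \mathbb E_p(a_{\widehat\varphi,\widehat T})_-\le4\widehat G+2\widehat\alpha+12B\zeta.\tag{17}$$

By (12), (13) and $\Lambda_0\ge B$, every $\varphi\in\mathcal F$ satisfies

$$|Z(\varphi-\varphi^*)|\le2\sqrt{\Lambda_0\zeta(G(\varphi)+\alpha)}+4B\zeta\le\tfrac14(G(\varphi)+\alpha)+8\Lambda_0\zeta.\tag{18}$$

**Step 3: conclusion.** From (15) and (18),

$$\widehat G\le\widehat\alpha+\alpha+G/4+16\Lambda_0\zeta.$$

Insert this into (17) and absorb $G/2$. It follows that $G$, $\widehat G$, $|Z(\widehat\varphi-\varphi^*)|$ and the quantity $\epsilon$ of Lemma A.2 are all at most $C(\widehat\alpha+\alpha+\Lambda_0\zeta)$. Their expectations are therefore at most

$$C\big(\alpha+\Lambda_0d\log n/n\big).\tag{19}$$

By (10), $\omega_\rho(t)\le2Dt/r$. Optimize over $t$ in Lemma A.2 and use $p\le\kappa\rho$:

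$$\|\widehat T-T^*\|_{L^1(p)}^2\le C\kappa^3BD^2r^{-1}\epsilon.$$

Together with (19), this proves (4). The bound on the training loss follows from (14), (16) and (19). ∎

### A.5 Proof of Corollaries 4.7 and 4.8

*Proof of Corollary 4.7.* In (9) we now have $v=\widehat T-T^*$ and $\Delta\le\ell t^2$. For $t\le\tau$ we have $w_h=\rho$ on $\mathcal X_\tau$. With $\ell'=\ell+B+2B/\tau$, this gives

$$\int_{\mathcal X_\tau}(\langle\xi,v\rangle-\ell't)_+\,\rho\le\min(\kappa\epsilon/t,\,2B).$$

Integrate over $t\in(0,\tau)$, splitting the right side at $1/n$. Since $\ell'\tau\ge\|v\|$,

$$\frac1{2\ell'}\int_{\mathcal X_\tau}\langle\xi,v\rangle_+^2\,\rho\le\frac{2B}n+\kappa\epsilon\log n.$$

Now use $\mathbb E_\xi\langle\xi,v\rangle_+^2=\|v\|^2/(2D)$, the bound $p\le\kappa\rho$, and (19). ∎

*Proof of Corollary 4.8.* Each function in $\mathcal H$ is computed by one fixed architecture with $O(S)$ parameters and $O(L)$ layers, using ReLU, squaring and threshold units. Such piecewise polynomial networks have pseudo-dimension $O(SL^2+SL\log S)$ [26]. The same holds for $\mathcal F$. This proves part 1.

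For part 2, let $T_0\in\mathcal T$ equal $T^*$ almost everywhere. Since $T_0$ is continuous and $p>0$, the convex function $u$ of §2 has gradient $T_0$ throughout $\mathcal X$. We approximate $\varphi^*(y)=\max_{x\in\mathcal X}[\langle x,y\rangle-u(x)]$ by unrolling an optimization method.

From a fixed $z_0\in\mathcal X$, run $K$ steps of projected gradient ascent:

$$z_{k+1}=\operatorname{proj}_{\mathcal X}\Big(z_k+\frac{y-T_0(z_k)}{2B\sqrt K}\Big).$$

The gradients have norm at most $2B$, so the average $\bar z$ of $z_0,\dots,z_{K-1}$ is optimal within $2B/\sqrt K$. The value at $\bar z$ is

$$\langle z_0,y\rangle-u(z_0)+\int_0^1\big\langle\bar z-z_0,\ y-T_0(z_0+t(\bar z-z_0))\big\rangle\,dt.$$

The integrand is monotone with oscillation at most $2B$. A Riemann sum with $K$ nodes therefore has error at most $2B/K$.

Apart from one final inner product, these operations are exactly a ReLU network of size $O(KS)$. That inner product can be computed to accuracy $1/K$ with $O(D\log(2DBK))$ further parameters [27]. The architecture does not depend on the weights of $T_0$, and the uniform error is at most $5B/\sqrt K$. Thus $\mathcal E^A\le10B/\sqrt K$. Choose $K$, and then $n$, so that each term of (4) is at most $\varepsilon^2/3$. By part 1, both choices are polynomial. ∎

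### A.6 Proof of Propositions 5.1 and 5.2

*Proof of Proposition 5.1.* By a volume argument, the unit ball contains points $z_1,\dots,z_k$ at mutual distance at least $1/2$. Let $\mathcal Y$ be this set, take $B=1$, and let $\mathcal F=[-1,1]^{\mathcal Y}$. Let $\mathcal T$ consist of the maps sending $x$ to the first $z_i$ that maximizes $\langle x,z_i\rangle-\theta_i$, for $\theta\in\mathbb R^k$. This class is closed under translations, and $\mathcal E^A=0$ for every $q$.

Whether a function in $\mathcal H$ exceeds a given threshold at a given point depends on the signs of $O(k^2)$ affine functions of $4k$ parameters. Counting the cells of hyperplane arrangements gives $d\le Ck\log k$.

Given any estimator, round its values to the nearest point of $\mathcal Y$, and call the result $T'$. Wherever $T'\ne T^*$, we have $\|\widehat T-T^*\|\ge1/4$. So both losses are at least $\frac1{16}\mathrm{TV}(T'_\#p,q)$. The source sample carries no information about $q$. Finally, estimating a distribution on $k$ points from $M\ge k$ samples has minimax total variation risk at least $c\sqrt{k/M}$ [28]. ∎

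*Proof of Proposition 5.2.* Let $\mathcal X=[0,1]$, $\mathcal Y=[0,4]$, $b=xy$ and $\sigma=1/(4\ell)$. Let $p=q$ be uniform on $[0,1]$ with the gap $(\frac12-\sigma,\frac12+\sigma)$ removed. The density is at most 2 and has four jumps, so $\omega_p(t)\le8t$.

The potential $\varphi_0(y)=y^2/2$ is optimal. So is the convex potential $\psi=\varphi_0+k$ with $\psi(0)=0$ whose derivative equals $y$ outside the gap and $\frac12+\sigma$ inside it. The function $k$ is $0$ to the left of the gap and $2\sigma^2$ to its right. On the support of $p$ we have $a_\psi\le0$ and

$$R(x):=-a_\psi(x,4)=\tfrac12(4-x)^2+k(4)-k(x)\in[0,9].$$

Put $\lambda=\mathbb E_pR$. Let $\beta$ equal $0$ on $[0,1]\cup\{4\}$, equal $1$ on $[2,3]$, and be linear in between. Define

$$\varphi_1(y)=\psi(y)+40\ell\,\beta(y)-\lambda(y-3)_+,\qquad \mathcal F=\{\varphi_0,\varphi_1\}.$$

Let $U=\lambda-\widehat{\mathbb E}R$ and $Z=Z(\varphi_1-\varphi_0)=Z(k)$.

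Every subinterval of $\mathcal X$ of length $1/\ell$ has $p$-mass at least $1/(2\ell)$. With probability tending to one, all such intervals have empirical mass at least $1/(4\ell)$. On this event, an $\ell$-Lipschitz map $T$ falls into one of three cases.

- If $T\le3$ on $\mathcal X$, then $\widehat{\mathbb E}a_{\varphi_1,T}\le0$.
- If $T$ takes values both below 2 and above 3, it stays in $[2,3]$ on an interval of length $1/\ell$. Then $\widehat{\mathbb E}a_{\varphi_1,T}\le9-10<0$.
- If $T\ge2$ on $\mathcal X$, then $\widehat{\mathbb E}a_{\varphi_1,T}\le U$, with equality for $T\equiv4$. Indeed, $a_{\varphi_1}(x,\cdot)$ is at most $-40$ on $[2,3]$, increases on $[3,4]$, and equals $\lambda-R(x)\ge-9$ at 4.

Suppose in addition that $0<U<-Z$. By (14),

$$\max_{\mathcal T}\widehat{\mathcal L}(\varphi_1,\cdot)-\max_{\mathcal T}\widehat{\mathcal L}(\varphi_0,\cdot)=U+Z<0.$$

So $\widehat\varphi=\varphi_1$. Every best response has advantage $U>0$, and hence satisfies $\widehat T\ge2$ on $\mathcal X$.

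Finally, $\sqrt N(U,Z)$ converges to a centered Gaussian vector. It is nondegenerate, because $R$ is not constant and $Z$ contains a nonconstant term from the independent target sample. Hence $\mathbb P(0<U<-Z)$ has a positive limit. ∎
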